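\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\MI}{MI}
\newcommand{\ICV}{\mathrm{ICV}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\bR}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\sX}{\mathsf X}
\newcommand{\sE}{\mathsf E}
\newcommand{\sH}{\mathsf H}
\newcommand{\sK}{\mathsf K}
\newcommand{\eps}{\varepsilon}
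\newcommand{\ol}{\overline}
\newcommand{\wh}{\widehat}

\begin{document}

\title{On the price of leverage in the inference about the spectra of high-dimensional integrated covariance matrices\\[4pt]
\large minimax rates and dimension thresholds under microstructure noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The covolatility of asset prices reacts to past returns. When the number $p$ of assets is fixed, this leverage effect does not change the rate at which the integrated covariance (ICV) matrix can be estimated from $n$ noisy observations. We show that in high dimension it changes the rates for the spectral statistics $p^{-1}\tr f(\ICV)$. The covolatility is assumed only to be bounded and adapted, and the noise is independent of it and of the prices. For $p\le\sqrt n$ and every nonaffine polynomial $f$, the minimax rate is $(p/n)^{1/4}$, whereas $p^{-1/2}n^{-1/4}$ is attainable without leverage. The rate $(p/n)^{1/4}$ also holds for every nonaffine smooth $f$ when $p\le n^{1/2-\eta}$, $\eta>0$. For polynomials we determine the rate for all $(p,n)$, up to a logarithmic factor that appears only for degrees above two and $p$ near or beyond $\sqrt n$. We then characterize the continuous $f$ that admit a consistent estimator. The $k$th spectral moment, $k\ge2$, does so if and only if $p=o(n^{(4k-3)/(8k-10)})$, and the whole spectral distribution if and only if $p\le n^{1/2+o(1)}$. The estimator combines pre-averaging windows much shorter than the customary $\sqrt n$ with a predictable estimate of $f'$ at the running ICV.
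\end{abstract}

\section{Introduction and Main Results}

\subsection{Motivation}

The eigenvalues of a covariance matrix describe how risk is spread over portfolios, and high-frequency data offer a way to measure them over a single day. Let the log prices of $p$ assets follow
\begin{equation}\label{model}
dX_t=\mu_t\,dt+\Theta_t\,dW_t,\qquad t\in[0,1],
\end{equation}
where $W$ is a $p$-dimensional Brownian motion for a filtration $(\cF_t)$, and $\mu$ and the $p\times p$ matrix process $\Theta$ are progressively measurable. Put
\[
c_t=\Theta_t\Theta_t^T,\qquad C_t=\int_0^tc_u\,du,\qquad \ICV=C_1 .
\]
Because of microstructure noise, the data are
\begin{equation}\label{obs}
Y_i=X_{i/n}+\eps_i,\qquad i=0,\ldots,n.
\end{equation}
The objects of interest are the empirical spectral distribution (ESD) $F^{\ICV}$, which puts mass $1/p$ at each eigenvalue of $\ICV$, and its linear statistics
\[
\theta_f=\int f\,dF^{\ICV}=\frac1p\tr f(\ICV).
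\]

Xia and Zheng \cite{XZ14,XZ18} showed how to estimate $F^{\ICV}$ when $p$ is of order up to $\sqrt n$. They impose two restrictions that go back to Zheng and Li \cite{ZL11}. First, the process belongs to Class $\mathcal C$: $\Theta_t=\gamma_t\Lambda$ for a scalar process $\gamma$ and a constant matrix $\Lambda$. They argue informally that the problem has no solution without a structure of this kind. Second, the leverage effect, that is, the dependence of $\Theta$ on $W$, involves only $o(p)$ components of $W$. Their simulations violate the second restriction and still perform well.

The fixed-dimensional theory needs neither restriction. There, pre-averaging attains the rate $n^{-1/4}$ for general covolatility with leverage \cite{JLMPV09,CKP10}, and this rate is already optimal for constant volatility \cite{GJ01}. It is therefore natural to ask what can be learned about the spectrum, and how accurately, when both restrictions are removed and $p$ grows. We answer this question. The spectrum remains estimable, but the optimal rates differ from those for independent returns by a power of the dimension.

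\subsection{Pre-averaging with short windows}\label{ssec:pav}

Fix an even integer $s\ge4$, and let $\phi(x)=\sin(\pi x/2)\mathbf 1_{[0,2]}(x)$, so that $\sum_{j\in\mathbb Z}\phi(x-j)^2=1$. As in \cite{ZMA05}, we divide the observation times into interleaved subgrids. For a real number $J\in[1,n/s]$, a residue $b\in\{0,\ldots,s-1\}$ and an integer $0\le j\le J-3$, define the pre-averaged return
\[
\ol Y_j^b=\ol Y_j^b(J)=\sum_{i\equiv b\ (\mathrm{mod}\ s)}\phi\Big(\frac{Ji}n-j\Big)(Y_{i+s}-Y_i)=\ol X_j^b+\ol\eps_j^b ,
\]
where $\ol X_j^b$ and $\ol\eps_j^b$ are the contributions of the two terms in \eqref{obs}. This return uses only observations at times in $(j/J,(j+3)/J)$. For $0\le a<s/2$ and $t\in[0,1]$, set
\begin{equation}\label{Rhat}
\wh R^a(J,t)=\sum_{0\le j\le Jt-3}\ol Y_j^{2a}\big(\ol Y_j^{2a+1}\big)^T,\qquad
R^a(J,t)=\sum_{0\le j\le Jt-3}\ol X_j^{2a}\big(\ol X_j^{2a+1}\big)^T .
\end{equation}
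The two factors in $\wh R^a$ carry independent noise, so the noise covariance need not be known.

The method of \cite{XZ14} takes $J\asymp\sqrt n$ and has two steps: from a signal-plus-noise matrix to a signal matrix, and from the signal matrix to $\ICV$. Only the second step needs a model for $\Theta$. Our starting point is to make that step unnecessary by taking $J$ much larger than $p$.

The following heuristic suggests the resulting rate. The error $R^a(J,1)-\ICV$ has norm of order $\sqrt{p/J}$. The covolatility can react to this error, so we should not expect to correct for it. The error $\wh R^a-R^a$ is much larger, but the covolatility cannot react to it. It is centered given the whole price path, and it perturbs a normalized trace by only about $(J^3/(pn^2))^{1/2}$. The two effects balance at $J=\sqrt{np}$, where both equal $(p/n)^{1/4}$.

\subsection{From independent returns to arbitrary leverage}

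For i.i.d.\ observations, the population spectrum can be recovered by inverting the Mar\v cenko--Pastur equation \cite{EK08}. Kong and Valiant \cite{KV17} estimate its moments without bias by sums over cycles of distinct observations, and Koltchinskii \cite{Kol24} obtains optimal rates for smooth trace functionals of a Gaussian covariance.

For high-frequency data, Heinrich and Podolskij \cite{HP14} describe the limiting spectrum of the realized covariance matrix under deterministic time-varying covolatility. Wang, Xia and Zhou \cite{WXZ19} treat multiple transactions within Class $\mathcal C$. Liu et al.\ \cite{LLLZ25} allow general leverage for the spot covariance matrix, on a window so short that the covolatility is nearly constant. In discrete time, Ding and Zheng \cite{DZ22} show that BEKK dynamics can alter the limiting spectrum of the sample covariance matrix. These works do not give rates for $\theta_f$ under general adapted covolatility, or lower bounds that reflect leverage.

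We use the following notation. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $|\cdot|$ is the Euclidean norm. We write $A\lesssim B$ if $A\le CB$ for a constant $C$ that depends only on $f$ and on the constants $K$ and $\eta$ below, and $A\asymp B$ if also $B\lesssim A$. For a random variable, $\xi=O_*(A)$ means that $(E|\xi|^m)^{1/m}\le C_mA$ for every $m\ge1$, with $C_m$ depending in addition on $m$. Relative entropy and mutual information are denoted by $\KL$ and $\MI$.

Fix $K\ge1$.

\smallskip
\noindent\textbf{Assumption A.}
\begin{itemize}
\item[(A.i)] $|\mu_t|^2\le Kp$ for all $t$;
\item[(A.ii)] $\|\Theta_t\|\le1$ for all $t$;
\item[(A.iii)] $\eps_0,\ldots,\eps_n$ and $\cF_1$ are mutually independent, and $E\exp(v^T\eps_i)\le\exp(K|v|^2/2)$ for all $v\in\bR^p$.
\end{itemize}

No regularity in time is required of $\Theta$, and its dependence on the past of $W$ is unrestricted. The distributions of the noise vectors are unknown and may vary with $i$. The bound $1$ in (A.ii) is a normalization that places the spectrum in $[0,1]$. The minimax risk is
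\[
\cR(f)=\inf_{T}\ \sup\ \big(E|T(Y_0,\ldots,Y_n)-\theta_f|^2\big)^{1/2},
\]
where the supremum is over all models \eqref{model}--\eqref{obs} that satisfy Assumption A. Define
\begin{equation}\label{rates}
y=\max\Big\{1,\frac p{\sqrt n}\Big\},\qquad
\delta=\min\Big\{1,\frac p{\sqrt n}\Big\}^{1/2},\qquad
r_k=\min\Big\{1,\ \Big(\frac pn\Big)^{1/4}y^{(4k-7)/8}\Big\}.
\end{equation}

Our main results are the following two theorems.

\begin{thm}\label{thm:poly}
Let $f$ be a polynomial of degree $k\ge2$. For all $p,n\ge1$,
\[
r_k\ \lesssim\ \cR(f)\ \lesssim\ r_k\big(1+\delta\log(1/r_k)\big)^{k-2}.
\]
In particular, $\cR(f)\asymp r_k$ if $k=2$, or if $p\log^2 n\le\sqrt n$.
\end{thm}

\begin{thm}\label{thm:smooth}
Let $f\in C^\infty[0,1]$ be nonaffine, and let $\eta\in(0,1/2)$. For all $p\le n^{1/2-\eta}$,
\[
\cR(f)\asymp(p/n)^{1/4}.
\]
\end{thm}

These rates are caused by leverage, and not merely by time variation. The next statement, an adaptation of the cycle statistics of \cite{KV17}, provides the comparison.

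\begin{prop}\label{prop:nolev}
Suppose, in addition to Assumption A, that $\mu\equiv0$ and that the path of $\Theta$ is $\cF_0$-measurable, hence independent of $W$. If $f$ is a polynomial of degree $k\ge1$, then $\theta_f$ can be estimated with root mean squared error
\[
\lesssim\ p^{-1/2}n^{-1/4}y^{(k-1)/2}+n^{-1/2}.
\]
\end{prop}

\begin{rmk}
For $p\le\sqrt n$, leverage thus multiplies the minimax error by a factor of order at least $p^{3/4}$. Without leverage the error bound improves as assets are added. With leverage the minimax rate deteriorates. When $p\asymp\sqrt n$, the regime of \cite{XZ14}, the rate $n^{-1/2}$ is replaced by $n^{-1/8}$, up to the logarithmic factor when $k\ge3$.
\end{rmk}

\begin{rmk}\label{rmk:regular}
Regularity in time does not help. The processes used for the lower bound belong to Class $\mathcal C$ on each of $k$ fixed subintervals, with $k=2$ for Theorem \ref{thm:smooth}. Their covolatility can be taken piecewise constant and uniformly elliptic. Alternatively, it can be taken infinitely differentiable in $t$, with each derivative bounded in spectral norm by a constant that does not depend on $p$, $n$ or the sample path.
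\end{rmk}

\begin{rmk}
The logarithmic gap in Theorem \ref{thm:poly} is left open, as is the exact rate for nonpolynomial $f$ when $p=n^{1/2+o(1)}$. Also, \cite{XZ14} permits a slowly growing spectral norm and, for its second estimator, serially dependent and endogenous noise. Assumption A does not cover these cases.
\end{rmk}

\subsection{Which features of the spectrum can be estimated}

The logarithmic gap does not affect consistency, for which we obtain a complete answer. Let $n\to\infty$ and let $p=p_n$ be any sequence. Call $f\in C[0,1]$ \emph{estimable} if $\cR(f)\to0$.

\begin{thm}\label{thm:class}
\begin{itemize}
\item[(i)] Affine functions are always estimable. A polynomial of degree $k\ge2$ is estimable if and only if
\[
p=o\big(n^{(4k-3)/(8k-10)}\big).
\]
\item[(ii)] A continuous function that is not a polynomial is estimable if and only if
\begin{equation}\label{half}
\limsup_{n\to\infty}\frac{\log p}{\log n}\le\frac12 .
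\end{equation}
\item[(iii)] Condition \eqref{half} is necessary and sufficient for the existence of an estimator $\wh F$ whose expected $1$-Wasserstein distance from $F^{\ICV}$ tends to zero uniformly under Assumption A.
\end{itemize}
\end{thm}

Thus, when $p\asymp\sqrt n$, consistent estimation of the ESD requires neither Class $\mathcal C$ nor a bound on the number of Brownian components that drive the covolatility.

\subsection{The estimator}\label{ssec:est}

We refer to the setting of Theorem \ref{thm:poly} as Case P and to that of Theorem \ref{thm:smooth} as Case S. Put
\[
(q,r)=(k-1,\ r_k)\ \text{ in Case P},\qquad
(q,r)=\big(\lceil1/(2\eta)\rceil,\ (p/n)^{1/4}\big)\ \text{ in Case S},
\]
and take $s=2q+2$ subgrids. If $r^2>1/s$, the estimator $0$ has risk $\lesssim r$. Assume therefore that $r^2\le1/s$, and set
\[
L=\lfloor2\log_2(\delta/r)\rfloor,\qquad J_l=2^l\max\{p,\sqrt n\},\quad 0\le l\le L .
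\]
Since $\delta^2=p/J_0$, $\delta\ge r$ and $r^4\ge p/n$, we have
\begin{equation}\label{tuning}
L\ge0,\qquad r\le\delta2^{-L/2}\le2r,\qquad J_L\le p/r^2\le nr^2\le n/s .
\end{equation}

The estimator is a discrete version of the chain rule
\begin{equation}\label{chain}
\theta_f=f(0)+\frac1p\int_0^1\tr\big(f'(C_t)c_t\big)\,dt .
\end{equation}

\emph{Step 1: expansion of $f'$.} We define a symmetric matrix $P_t$ and multilinear maps $\Gamma_0,\ldots,\Gamma_q$. In Case P, write $f'(x)=\sum_{m\le q}a_mx^m$, and let
\[
P_t=0,\qquad\Gamma_0=a_0I,\qquad\Gamma_m[H_1,\ldots,H_m]=a_mH_1\cdots H_m .
\]
In Case S, let $P_t$ be the symmetric part of $\wh R^0(J_0,t)$. Extend $f'$ to a real, smooth, compactly supported function on $\bR$, and write $f'(x)=\int e^{\mathrm i\omega x}\psi(\omega)\,d\omega$ with $\psi$ rapidly decreasing. Let $\Gamma_0=f'(P_t)$ and
\[
\Gamma_m[H_1,\ldots,H_m]=\int(\mathrm i\omega)^m\psi(\omega)\int e^{\mathrm i\omega u_0P_t}H_1e^{\mathrm i\omega u_1P_t}\cdots H_me^{\mathrm i\omega u_mP_t}\,du_1\cdots du_m\,d\omega ,
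\]
where the inner integral is over $u_0,\ldots,u_m\ge0$ with sum $1$. These maps take real matrices to real matrices.

\emph{Step 2: estimation of $f'(C_t)$ from the past.} For $a=1,\ldots,q$, let
\[
\wh D_0^a=\wh R^a(J_0,t)-P_t,\qquad \wh D_l^a=\wh R^a(J_l,t)-\wh R^a(J_{l-1},t)\quad(1\le l\le L),
\]
and define
\begin{equation}\label{Mhat}
\wh M_t=\Gamma_0+\sum_{m=1}^q\ \sum_{\substack{l_1,\ldots,l_m\ge0\\ l_1+\cdots+l_m\le L}}\Gamma_m\big[\wh D_{l_1}^1,\ldots,\wh D_{l_m}^m\big].
\end{equation}

\emph{Step 3: integration.} With $N=\sqrt n$ and $t_j=j/N$, let
\begin{equation}\label{thetahat}
\wh\theta_f=f(0)+\frac1p\sum_{0\le j\le N-3}\ol Y_j^1(N)^T\,\wh M_{t_j}\,\ol Y_j^0(N).
\end{equation}

\begin{rmk}
Inserting independent estimators into a Taylor expansion follows Koltchinskii and Li \cite{KL23}. Here there is only one price path, and it is the noise that is split. The constraint $l_1+\cdots+l_m\le L$ is Smolyak's sparse grid \cite{Smo63}, as used in multi-index Monte Carlo \cite{HNT16}. It prevents several very noisy factors from occurring in one product. Step 3 allows the factor that is latest in time to use the ordinary scale $\sqrt n$, even when $p\gg\sqrt n$.
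\end{rmk}

Section \ref{sec:ex} illustrates the results. Section \ref{sec:proofs} proves the theorems, and Section \ref{sec:concl} concludes. Appendix \ref{app:A} proves the lemmas and Proposition \ref{prop:nolev}, and Appendix \ref{app:B} states two known results that we use.

\section{An illustration}\label{sec:ex}

For $f(x)=x^2$ the sum \eqref{Mhat} telescopes, and the estimator is
\[
\wh\theta_f=\frac2p\sum_j\ol Y_j^1(N)^T\,\wh R^1(J_L,t_j)\,\ol Y_j^0(N).
\]
If $p\le\sqrt n$, the outer returns use windows of order $\sqrt n$ ticks and the inner matrix uses windows of order $\sqrt{n/p}$ ticks. For the design $(p,n)=(100,\,23400)$ of \cite{XZ14}, these two quantities are about $153$ and $15$, and the rates with and without leverage are about $0.26$ and $0.008$. These figures only evaluate the formulas. They ignore constants and are not simulation results.

The table lists exponents $\beta$ for which $p=o(n^\beta)$ allows consistent estimation of the $k$th moment.
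\[
\begin{array}{l|cccc}
&k=2&k=3&k=4&k=5\\\hline
\text{arbitrary leverage (necessary and sufficient)}&5/6&9/14&13/22&17/30\\
\text{no leverage (sufficient, Proposition \ref{prop:nolev})}&\text{any}&3/2&1&5/6
\end{array}
\]

\section{Proofs}\label{sec:proofs}

Theorems \ref{thm:poly} and \ref{thm:smooth} follow from the next two propositions. Write $\Lambda=(1+\delta L)^{q-1}$.

\begin{prop}\label{prop:upper}
In Cases P and S, if $r^2\le1/s$, then $(E|\wh\theta_f-\theta_f|^2)^{1/2}\lesssim\Lambda r$ under Assumption~A.
\end{prop}

\begin{prop}\label{prop:lower}
Suppose that $f$ is a polynomial of degree $k\ge2$, or that $f\in C^\infty[0,1]$ is nonaffine and $k=2$. Then $\cR(f)\gtrsim r_k$ for all $p,n\ge1$.
\end{prop}

Indeed, $L\le2\log_2(1/r)$, which gives Theorem \ref{thm:poly}. In Case S we have $\delta\le n^{-\eta/2}$ and $L\lesssim\log n$, so $\Lambda\lesssim1$. Moreover $r_2=(p/n)^{1/4}$ in that case, which gives Theorem \ref{thm:smooth}.

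\subsection{Proof of Proposition \ref{prop:upper}}

\subsubsection{Some preliminary results}

Let $\cG$ be generated by $\cF_1$ and by the $\eps_i$ with $i\equiv0$ or $1\pmod s$. Then $P_t$ and the outer returns in \eqref{thetahat} are $\cG$-measurable. The $q$ families $\wh R^a(\cdot,\cdot)$, $a=1,\ldots,q$, are conditionally independent given $\cG$.

\begin{defn}
A random $p\times p$ matrix $Z$ has \emph{noise level} $\beta$ if $\beta\ge0$ is $\cG$-measurable, $E(Z\mid\cG)=0$, and
\[
E\big(|\tr(AZ)|^2\mid\cG\big)\le\beta^2\|A\|_F^2/p\qquad\text{for all complex matrices }A .
\]
\end{defn}

By Minkowski's inequality, noise levels are subadditive under sums and integrals. Applying the definition to each entry of $AZ$ gives
\begin{equation}\label{frob}
E\big(\|AZ\|_F^2\mid\cG\big)\le\beta^2\|A\|_F^2 .
\end{equation}

\begin{lem}\label{lem:scale}
Let $\max\{p,\sqrt n\}\le J\le n/s$ and $t\in[0,1]$.
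\begin{itemize}
\item[(i)] For $0\le a\le q$, $\ \|R^a(J,t)-C_t\|=O_*(\sqrt{p/J}+J/n)$.
\item[(ii)] For $1\le a\le q$, the matrix $\wh R^a(J,t)-R^a(J,t)$ has noise level $O_*(\sqrt{pJ^3}/n)$.
\item[(iii)] In Case S, $\|P_t-C_t\|=O_*(\delta)$.
\end{itemize}
\end{lem}

\begin{lem}\label{lem:prod}
Let $Z_1,\ldots,Z_m$ be conditionally independent given $\cG$, with noise levels $\beta_1,\ldots,\beta_m$. Let $D_1,\ldots,D_m$ and $U_0,\ldots,U_m$ be $\cG$-measurable matrices with $\|U_a\|\le1$. Then
\[
U_0(D_1+Z_1)U_1\cdots(D_m+Z_m)U_m-U_0D_1U_1\cdots D_mU_m
\]
has noise level $\prod_a(\|D_a\|+\beta_a)-\prod_a\|D_a\|$.
\end{lem}

\begin{lem}\label{lem:int}
Let $n\ge s^2$, let $p$ be arbitrary, and let $f\in C^2[0,1]$. For each $t$, let $\wh M_t$ be a matrix computed from the observations made before time $t$. Suppose that $\wh M_t=M_t+Z_t$ with $M_t$ measurable for $\cG$ and that, uniformly in $t$,
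\[
\|M_t-f'(C_t)\|=O_*(B),\qquad Z_t\text{ has noise level }O_*(V),
\]
where $B\lesssim1$. Then the estimator \eqref{thetahat} satisfies
\[
(E|\wh\theta_f-\theta_f|^2)^{1/2}\lesssim B+\sqrt y\,V/p+n^{-1/4}.
\]
\end{lem}

\subsubsection{Completion of the proof}

We verify the conditions of Lemma \ref{lem:int} for \eqref{Mhat}. By construction $\wh M_t$ uses only observations before time $t$. In both cases $\Gamma_m[H_1,\ldots,H_m]$ is an integral of products $U_0H_1U_1\cdots H_mU_m$, with $\cG$-measurable unitary $U_a$, against a deterministic measure of total variation $\lesssim1$.

Let $D_l^a=E(\wh D_l^a\mid\cG)$ for $l\le L$, and put $D_{L+1}^a=C_t-R^a(J_L,t)$. Then
\begin{equation}\label{tele}
\sum_{l=0}^{L+1}D_l^a=C_t-P_t .
\end{equation}
By \eqref{tuning}, $J_l/n\le r\le\delta2^{-l/2}=\sqrt{p/J_l}$ for $l\le L$. Also $\sqrt{pJ_l^3}/n=\delta y^22^{3l/2}$, because $J_0=y\sqrt n$. Lemma \ref{lem:scale} therefore gives
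\begin{equation}\label{sizes}
\begin{gathered}
\|D_0^a\|=O_*(1),\qquad\|D_l^a\|=O_*(\delta2^{-l/2})\quad(1\le l\le L+1),\\
\wh D_l^a-D_l^a\text{ has noise level }\beta_l^a=O_*(\delta y^22^{3l/2})\quad(0\le l\le L).
\end{gathered}
\end{equation}
Below we use that the number of vectors $(l_1,\ldots,l_m)$, $m\le q$, with $\nu\ge1$ nonzero entries and sum $w$ is $\lesssim w^{\nu-1}$.

\emph{The bias.} By conditional independence, $M_t=E(\wh M_t\mid\cG)$ is obtained from \eqref{Mhat} by replacing each $\wh D$ with $D$. With $H=C_t-P_t$, \eqref{tele} gives
\[
\sum_{m=0}^q\Gamma_m[H,\ldots,H]-M_t=\sum_{m=1}^q\ \sum_{\substack{0\le l_1,\ldots,l_m\le L+1\\ l_1+\cdots+l_m>L}}\Gamma_m[D_{l_1}^1,\ldots,D_{l_m}^m].
\]
By \eqref{sizes} and the inequalities of H\"older and Minkowski, the norm of the right side is $O_*$ of
\[
\sum_{\nu=1}^q\delta^\nu\sum_{w>L}w^{\nu-1}2^{-w/2}\lesssim\sum_{\nu=1}^q\delta^\nu(L+1)^{\nu-1}2^{-L/2}\lesssim\Lambda\delta2^{-L/2}.
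\]
In Case P, $\sum_m\Gamma_m[H,\ldots,H]=f'(C_t)$. In Case S, iterate Duhamel's formula
\[
e^{\mathrm i\omega(P+H)}=e^{\mathrm i\omega P}+\mathrm i\omega\int_0^1e^{\mathrm i\omega(1-u)P}He^{\mathrm i\omega u(P+H)}\,du .
\]
It shows that the two sides differ in norm by $\lesssim\|H\|^{q+1}=O_*(\delta^{q+1})$, and $\delta^{q+1}\le n^{-\eta(q+1)/2}\le n^{-1/4}\le r$. In both cases we may take $B=\Lambda\delta2^{-L/2}$. This satisfies $B\lesssim1$ and $B\le2\Lambda r$.

\emph{The noise.} Apply Lemma \ref{lem:prod} to each term of \eqref{Mhat}. By \eqref{sizes},
\[
\|D_0^a\|+\beta_0^a=O_*(y^2),\qquad\|D_l^a\|+\beta_l^a=O_*(\delta y^22^{3l/2})\quad(l\ge1).
\]
The centered version of a term with $\nu\ge1$ nonzero levels summing to $w$ thus has noise level $O_*(y^{2q}\delta^\nu2^{3w/2})$. For a term whose levels are all zero, every monomial in the bound of Lemma \ref{lem:prod} contains a factor $\beta_0^a$, so the noise level is $O_*(y^{2q}\delta)$. Summing over $w\le L$, we may take
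\[
V=\Lambda\,\delta\,y^{2q}\,2^{3L/2}\le\Lambda\,y^{2q}\delta^4r^{-3}.
\]
Since $\delta^4=p^2/(ny^2)$, we have in both cases
\[
\frac{y^{2q+1/2}\delta^4}p=\frac pn\,y^{2q-3/2}=r^4 .
\]
Hence $\sqrt y\,V/p\le\Lambda r$. Finally $n^{-1/4}\le r$, which also implies $n\ge s^2$. Lemma \ref{lem:int} completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:lower}}

We arrange $k$ groups of assets in a cycle. During the $a$th part of the day, groups $a$ and $a+1$ are correlated through an orthogonal matrix $G_a$, and $\theta_f$ depends on these matrices through $\tr(G_k\cdots G_1)$. Under one hypothesis $G_k$ is independent of the past. Under the other, leverage is used to choose $G_k$ so that it nearly inverts $G_{k-1}\cdots G_1$ and yet is independent of the low-frequency part of the past prices. Only high frequencies can reveal the relation, and these are masked by noise. Hiding a global relation among the links of a cycle is reminiscent of streaming lower bounds for Schatten norms \cite{LW16}.

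\subsubsection{The family of models}

Choose $\alpha\in(0,1)$ with $f'(\alpha)f''(\alpha)\ne0$. Let $I_a=((a-1)/k,a/k]$ for $1\le a\le k$. Fix a deterministic function $\gamma\ge0$ with $\sup\gamma<1$ and $\int_{I_a}\gamma^2=\alpha/k$ for all $a$. It may be constant, or smooth and zero near the points $a/k$; this gives Remark \ref{rmk:regular}. Fix $\rho\in(0,1/2]$ so small that $(1+\rho)\sup\gamma^2\le1$ and $f''$ has no zero in $[\alpha-\alpha\rho,\alpha+\alpha\rho]$. We consider models with
\begin{equation}\label{family}
X_0=0,\qquad\mu\equiv0,\qquad\eps_i\sim N(0,I),\qquad\Theta_t=\gamma_t\Sigma_a^{1/2}\quad(t\in I_a),
\end{equation}
where $\Sigma_a$ is symmetric, $\cF_{(a-1)/k}$-measurable, and $\|\Sigma_a-I\|\le\rho$. The noise is independent as in (A.iii), so Assumption A holds. All auxiliary randomness below is included in $\cF_0$. The observation $Y_0=\eps_0$ carries no information and is ignored.

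\begin{lem}\label{lem:seq}
In the models \eqref{family} there are vectors $z_j^a=\Sigma_a^{1/2}\xi_j^a$, $j\ge1$, where the $\xi_j^a$ are independent $N(0,I)$ Wiener integrals over $I_a$, with the following property. The data $(Y_1,\ldots,Y_n)$ are a fixed function of finitely many vectors
\[
\zeta_j^a=(w_j^a)^{1/2}z_j^a+(1-w_j^a)^{1/2}e_j^a .
\]
Here $w_1^a=1$, and the $e_j^a$, $j\ge2$, are independent $N(0,I)$ functions of the noise in $I_a$. The weights $w_j^a\in[0,1]$ depend only on $n$, $k$ and $\gamma$, and
\[
\sum_j(w_j^a)^2\lesssim\sqrt n,\qquad\sum_{j>J}(w_j^a)^2\lesssim n^2/J^3\quad\text{for all integers }J\ge1 .
\]
\end{lem}

Write $\zeta^a=(\zeta_j^a)_j$. Given $\cF_{(a-1)/k}$ and the earlier noise, the $\zeta_j^a$ are independent with laws $N(0,I+w_j^a(\Sigma_a-I))$. We shall use the elementary bound
\begin{equation}\label{gaussKL}
\KL\big(N(0,\Sigma)\,\|\,N(0,\Sigma')\big)\lesssim\|\Sigma-\Sigma'\|_F^2
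\end{equation}
for matrices with spectra in $[1/2,3/2]$.

Suppose first that $p<800k^2$, so that $r_k\lesssim n^{-1/4}$. Compare $\Sigma_a\equiv I$ with $\Sigma_a\equiv(1+c_0n^{-1/4})I$ for a small constant $c_0$. By Lemma \ref{lem:seq} and \eqref{gaussKL}, the relative entropy of the two laws of the data is $\lesssim c_0^2$. The values of $\theta_f$ differ by $\gtrsim c_0n^{-1/4}$, because $f'(\alpha)\neq0$. Le Cam's two-point bound gives the claim.

From now on $p\ge800k^2$. Let
\[
d=\lfloor p/k\rfloor,\qquad d_1=\lfloor d/(800k)\rfloor,\qquad d_0=d-d_1 .
\]
All three are of order $p$. Let $\iota_a:\bR^d\to\bR^p$ be the inclusion of the $a$th group of $d$ coordinates, with $\iota_{k+1}=\iota_1$. For $G_1,\ldots,G_k\in\SO(d)$, put
\[
A_a=\iota_{a+1}G_a\iota_a^T+\iota_aG_a^T\iota_{a+1}^T,\qquad\Sigma_a=I+\rho_aA_a,\qquad\tau=\frac1d\tr(G_k\cdots G_1).
\]
Here $\rho_2=\cdots=\rho_k=\rho$ and $\rho_1=c_1r_k$, with a small constant $c_1\le\rho$ to be chosen last. Note that $\|A_a\|=1$ and $\ICV=\alpha(I+k^{-1}\sum_a\rho_aA_a)$.

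\begin{lem}\label{lem:target}
There are numbers $\theta_0$ and $\kappa_0$, not depending on $G_1,\ldots,G_k$, such that $|\kappa_0|\gtrsim1$ and $|\theta_f-\theta_0-\kappa_0\rho_1\tau|\lesssim\rho_1^2$.
\end{lem}

Identify $\SO(d_0)$ with the subgroup of $\SO(d)$ that fixes the last $d_1$ basis vectors, and let $\sH$ be its Haar probability measure. The next lemma is a strong data processing inequality. Deriving such inequalities from transport inequalities is a known technique; see Raginsky \cite{Rag16}.

\begin{lem}\label{lem:sdpi}
Let $(\sK_g)_{g\in\SO(d_0)}$ be a Markov kernel with $\KL(\sK_g\|\sK_{g'})\le\kappa\|g-g'\|_F^2$ for all $g,g'$. For every probability measure $\nu$ on $\SO(d_0)$,
\[
\KL(\nu\sK\,\|\,\sH\sK)\le\min\Big\{1,\frac{8\kappa}{d_0-2}\Big\}\KL(\nu\,\|\,\sH).
\]
\end{lem}

\subsubsection{The two hypotheses}

Under both hypotheses, $G_1,\ldots,G_{k-1}$ are independent and $\cF_0$-measurable. The matrix $G_1$ has law $\sH$, and $G_2,\ldots,G_{k-1}$ are Haar distributed on $\SO(d)$. For each $a<k$ we construct low-frequency information $\cS_a$ and a matrix $g_a$ that is close to $G_a$, has law $\sH$, and is independent of $\cS_a$.

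\emph{The first interval.} Let $J=\lfloor c_2d/\rho_1^2\rfloor$ for a small constant $c_2$. We shall take $c_1^2\le c_2$, so that $J\ge1$. Put $\cS_1=(z_j^1)_{j\le J}$. Mutual information is at most the largest relative entropy between two conditional laws. Hence \eqref{gaussKL} gives
\[
E\,\KL\big(\mathrm{Law}(G_1\mid\cS_1)\,\|\,\sH\big)=\MI(G_1;\cS_1)\lesssim\rho_1^2Jd\le c_2d^2 .
\]
For each value of $\cS_1$, couple $\mathrm{Law}(G_1\mid\cS_1)$ optimally with $\sH$ for the squared Frobenius distance. By Lemma \ref{lem:meas} the coupling can be chosen measurably. We thus obtain $g_1$, a function of $G_1$, $\cS_1$ and an independent uniform variable, whose conditional law given $\cS_1$ is $\sH$. By Lemma \ref{lem:T2}, $E\|g_1-G_1\|_F^2\lesssim c_2d$. We fix $c_2$ so that
\begin{equation}\label{close1}
E\|g_1-G_1\|_F^2\le d/100 .
\end{equation}

\emph{The intervals $2\le a\le k-1$.} The vectors $u_j=\iota_a^Tz_j^a$ are independent standard Gaussian vectors in $\bR^d$, and they are independent of $G_a$. Put
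\[
\cS_a=(z_j^a,\ G_au_j)_{j\le d_1}.
\]
Let $v_1,\ldots,v_{d_1}$ be the Gram--Schmidt orthonormalization of $u_1,\ldots,u_{d_1}$. Both $(v_j)$ and $(G_av_j)$ are functions of $\cS_a$.

At most $d_1$ Householder reflections carry the last $d_1$ basis vectors to any given orthonormal system. A preliminary reflection of the first coordinate corrects the determinant if necessary. We obtain matrices $U_a,U_a'\in\SO(d)$, both functions of $\cS_a$, that carry these basis vectors to $(v_j)$ and $(G_av_j)$ respectively. Each differs from $I$ by a matrix of rank at most $2d_1$. Define
\begin{equation}\label{close2}
g_a=U_a'^{\,T}G_aU_a\in\SO(d_0),\qquad\text{so that}\quad\rank(G_a-g_a)\le4d_1 .
\end{equation}
Given $u_j$ and $G_a$, the vector $\iota_{a+1}^Tz_j^a$ has law $N(\rho G_au_j,(1-\rho^2)I)$, and the remaining coordinates of $z_j^a$ are independent standard Gaussians. This conditional law involves $G_a$ only through $G_au_j$. For fixed $g\in\SO(d_0)$, the substitution $G_a\mapsto G_aU_agU_a^T$ therefore preserves the joint law of $(G_a,\cS_a)$. It replaces $g_a$ with $g_ag$. Hence $g_a$ has law $\sH$ and is independent of $\cS_a$.

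\emph{The last interval.} Put $\pi_a=g_a\cdots g_1$. The two hypotheses are
\[
\mathbb P_1:\ G_k=\pi_{k-1}^T,\qquad\qquad
\mathbb P_0:\ G_k\text{ is drawn from }\sH\text{ independently of the above}.
\]
In both, $G_k$ is $\cF_{(k-1)/k}$-measurable and does not involve the noise. Both are therefore models of the form \eqref{family}.

\subsubsection{Separation of the targets}

By \eqref{close2}, replacing $G_a$ with $g_a$ for $2\le a\le k-1$ changes the product $G_k\cdots G_1$ by a matrix of rank at most $4kd_1$ and norm at most $2$. It changes $\tau$ by at most $8kd_1/d\le0.01$.

Under $\mathbb P_1$ the modified product is $g_1^TG_1$, whose trace is $d-\|g_1-G_1\|_F^2/2$. By \eqref{close1}, $E_1(1-\tau)\le0.02$. Under $\mathbb P_0$ the modified product has law $\sH$. Its trace is $d_1$ plus the trace of a Haar matrix of order $d_0\ge3$, and the latter trace has second moment $1$. Hence $E_0|\tau|\le0.01+(d_1+1)/d\le0.02$. Since $\tau\le1$, Markov's inequality gives
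\begin{equation}\label{sep}
\mathbb P_1(\tau<3/4)\le0.08,\qquad\mathbb P_0(\tau>1/4)\le0.08 .
\end{equation}

\subsubsection{Closeness of the laws of the data}

For $a<k$, let $\cD_a=(\cS_1,\zeta^1,\ldots,\cS_a,\zeta^a)$. The triples $(g_a,\cS_a,\zeta^a)$, $a<k$, are independent, and their laws are the same under the two hypotheses. Each $\pi_a$ has law $\sH$. Put
\[
\mathcal I_a=\MI(\pi_a;\cD_a)=E\,\KL\big(\mathrm{Law}(\pi_a\mid\cD_a)\,\|\,\sH\big).
\]

\emph{The first interval.} The matrix $g_1$ is independent of $\cS_1$, and it is conditionally independent of $\zeta^1$ given $(G_1,\cS_1)$. Hence
\[
\mathcal I_1=\MI(g_1;\zeta^1\mid\cS_1)\le\MI(G_1;\zeta^1\mid\cS_1).
\]
Given $(G_1,\cS_1)$, the $\zeta_j^1$ are independent, and only those with $j>J$ have a law that involves $G_1$. By \eqref{gaussKL} and Lemma \ref{lem:seq},
\begin{equation}\label{I1}
\mathcal I_1\lesssim\rho_1^2\,d\,n^2/J^3\lesssim\rho_1^8\,n^2/p^2 .
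\end{equation}

\emph{The intervals $2\le a\le k-1$.} Let $\sK_g$ be the law of $(\cS_a,\zeta^a)$ given $g_a=g$. Under $\sK_g$, the law of $(\cS_a,(\zeta_j^a)_{j\le d_1})$ does not depend on $g$. Given these variables, the other $\zeta_j^a$ are independent Gaussians corresponding to $G_a=U_a'gU_a^T$. Thus
\[
\KL(\sK_g\|\sK_{g'})\lesssim(n^2/d_1^3)\,\|g-g'\|_F^2 .
\]
The matrix $\pi_a=g_a\pi_{a-1}$ is independent of $(\pi_{a-1},\cD_{a-1})$. Let $\nu$ be the conditional law of $g_a=\pi_a\pi_{a-1}^T$ given $(\pi_a,\cD_{a-1})$. Haar measure is invariant under translation and inversion, so $E\,\KL(\nu\|\sH)=\mathcal I_{a-1}$. The pair $(\cS_a,\zeta^a)$ has law $\nu\sK$ given $(\pi_a,\cD_{a-1})$, and law $\sH\sK$ given $\cD_{a-1}$. By Lemma \ref{lem:sdpi},
\begin{equation}\label{Ia}
\mathcal I_a=\MI\big(\pi_a;(\cS_a,\zeta^a)\mid\cD_{a-1}\big)=E\,\KL(\nu\sK\|\sH\sK)\lesssim\min\{1,n^2/p^4\}\,\mathcal I_{a-1}=y^{-4}\mathcal I_{a-1}.
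\end{equation}

\emph{The last interval.} Now let $\sK_g$ be the law of $\zeta^k$ given $G_k=g$. By Lemma \ref{lem:seq}, it satisfies the hypothesis of Lemma \ref{lem:sdpi} with $\kappa\lesssim\sqrt n$. Given $\cD_{k-1}$, the law of $\zeta^k$ is $\sH\sK$ under $\mathbb P_0$. Under $\mathbb P_1$ it is $\nu\sK$, with $\nu=\mathrm{Law}(\pi_{k-1}^T\mid\cD_{k-1})$. The relative entropy between the two laws of $(\cD_{k-1},\zeta^k)$ is therefore $\lesssim y^{-1}\mathcal I_{k-1}$.

The data are a function of $(\cD_{k-1},\zeta^k)$. Denote their laws by $\mathbb P_0^Y$ and $\mathbb P_1^Y$. Combining the last bound with \eqref{I1}, \eqref{Ia} and \eqref{rates}, we get
\[
\KL(\mathbb P_1^Y\|\mathbb P_0^Y)\lesssim\rho_1^8\,\frac{n^2}{p^2}\,y^{-4(k-2)-1}\le(\rho_1/r_k)^8=c_1^8 .
\]

\subsubsection{Completion of the proof}

Choose $c_1$ so small that, by Pinsker's inequality, the total variation distance between $\mathbb P_0^Y$ and $\mathbb P_1^Y$ is at most $1/2$, and that the remainder in Lemma \ref{lem:target} is at most $|\kappa_0|\rho_1/8$. Suppose that an estimator $T$ satisfies $|T-\theta_f|<|\kappa_0|\rho_1/8$ with probability at least $0.85$ under both hypotheses. Consider the test that selects $\mathbb P_1$ when $(T-\theta_0)/(\kappa_0\rho_1)>1/2$. By \eqref{sep}, its two error probabilities sum to at most $0.46$. This contradicts the bound on total variation. Hence $\cR(f)\ge\sqrt{0.15}\,|\kappa_0|\rho_1/8\gtrsim r_k$. \qed

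\subsection{Proof of Theorem \ref{thm:class}}

(i) For affine $f$, apply Lemma \ref{lem:int} with $s=4$, $\wh M_t=f'(0)I$ and $B=V=0$. For degree $k\ge2$, Theorem \ref{thm:poly} shows that $f$ is estimable if and only if $r_k\to0$. If $p\le\sqrt n$, then $r_k\le n^{-1/8}$. If $p\ge\sqrt n$, then $r_k^8=\min\{1,p^{4k-5}n^{-(4k-3)/2}\}$. The claim follows.

(ii) The set $\cE$ of estimable functions is a linear subspace of $C[0,1]$. It is closed, since $|\cR(f)-\cR(g)|\le\|f-g\|_\infty$. The exponents in (i) decrease strictly to $1/2$. Hence \eqref{half} holds if and only if $\cE$ contains all polynomials, and then $\cE=C[0,1]$. It remains to prove that if $\cE$ contains a nonpolynomial $f$, then it contains $x^k$ for every $k$.

We first show that $x\mapsto f(u+vx)$ belongs to $\cE$ whenever $u>0$, $v\ge0$ and $u+v\le1$. Generate an independent Brownian motion $W'$ and form $\sqrt v\,Y_i+\sqrt u\,W_{i/n}'$. These are noisy observations of $\sqrt v\,X+\sqrt u\,W'$. By L\'evy's characterization, this process has the form \eqref{model} with covolatility $(uI+vc_t)^{1/2}$. Assumption A holds for it, and its integrated covariance is $uI+v\,\ICV$. Apply a consistent estimator for $f$ to the new data. Averaging the result over $W'$ does not increase the risk, which proves the assertion.

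Since $f$ is not a polynomial, there is $\chi\in C_c^\infty(0,1)$ with $\int\chi^{(k)}f\neq0$. The function $g(w)=\int\chi(u)f(u+w)\,du$ is smooth near $0$, and $g^{(k)}(0)\ne0$. For small $v\ge0$, the function $x\mapsto g(vx)$ is a uniform limit of Riemann sums that belong to $\cE$. So it belongs to $\cE$ as well. As $v\downarrow0$,
\[
v^{-k}\sum_{i=0}^k(-1)^{k-i}\binom ki g(ivx)\to g^{(k)}(0)\,x^k\qquad\text{uniformly on }[0,1].
\]
Therefore $x^k\in\cE$.

(iii) If $\wh F$ is consistent, so is its image under projection onto $[0,1]$. The moments of this image estimate those of $F^{\ICV}$, and (i) implies \eqref{half}.

Conversely, assume \eqref{half}, and let $T_k$ be consistent estimators of the moments. Choose $k_n\to\infty$ so slowly that the maximal risks of $T_1,\ldots,T_{k_n}$ have a sum tending to zero. Let $\wh F$ minimize $\sum_{k\le k_n}|\int x^k\,dF-T_k|$, to within $1/n$, over a countable dense set of distributions $F$ on $[0,1]$. Each fixed moment of $\wh F-F^{\ICV}$ then tends to zero in $L^2$, uniformly over the models. Every $1$-Lipschitz function vanishing at $0$ is within $m^{-1/2}$ of its Bernstein polynomial of degree $m$, whose coefficients are bounded in terms of $m$. Kantorovich duality, with $n\to\infty$ and then $m\to\infty$, completes the proof. \qed

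\section{Conclusion}\label{sec:concl}

For an It\^o process with bounded adapted covolatility, observed with independent noise,
\begin{itemize}
\item we determine the minimax rates of polynomial spectral statistics of $\ICV$ in every dimension, up to a logarithmic factor in part of the range, and the exact rate $(p/n)^{1/4}$ of smooth nonaffine statistics when $p\le n^{1/2-\eta}$;
\item we show that leverage, which does not affect the rate in fixed dimension, costs a factor of order at least $p^{3/4}$ for nonaffine polynomials when $p\le\sqrt n$;
\item we identify all continuous linear spectral statistics that can be estimated consistently, and show that the ESD can be estimated exactly when $p\le n^{1/2+o(1)}$;
\item we give an explicit estimator that needs no model for the covolatility and no knowledge of the noise covariance.
\end{itemize}

\appendix

\section{Proofs of the lemmas and of Proposition \ref{prop:nolev}}\label{app:A}

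\subsection{Two properties of the windows}

Let $1\le J\le n/s$. We have $\ol X_j^b=\int h_j^b\,dX$, where $h_j^b(u)=\phi(Ji/n-j)$ for $u\in(i/n,(i+s)/n]$ with $i\equiv b\pmod s$. The function $h_j^b$ takes values in $[0,1]$, vanishes outside $(j/J,(j+3)/J)$, and satisfies $|h_j^b(u)-\phi(Ju-j)|\lesssim J/n$. The sum $\sum_{0\le j\le Jt-3}h_j^bh_j^{b'}$ is thus at most $3$, vanishes after time $t$, and equals $1+O(J/n)$ on $[1/J,t-3/J]$. Therefore
\begin{equation}\label{unity}
\int_0^1\Big|\sum_{0\le j\le Jt-3}h_j^b(u)h_j^{b'}(u)-\mathbf 1_{[0,t]}(u)\Big|\,du\lesssim\frac Jn+\frac1J .
\end{equation}

Summation by parts gives $\ol\eps_j^b=\sum_{i\equiv b}\omega_{ji}\eps_i$, with $\omega_{ji}=\phi(J(i-s)/n-j)-\phi(Ji/n-j)$. The entries of $(\omega_{ji})$ are $O(J/n)$. Each row has $O(n/J)$ nonzero entries, and each column has at most three. By the Schur test, $\|(\omega_{ji})\|^2\lesssim J/n$. By (A.iii), for deterministic vectors $v_j$,
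\begin{equation}\label{subg}
\sum_jv_j^T\ol\eps_j^b\quad\text{is centered and sub-Gaussian with variance proxy}\quad\lesssim\frac Jn\sum_j|v_j|^2 .
\end{equation}

We also use the usual net argument. The unit sphere of $\bR^m$ has a $1/4$-net with at most $9^m$ points, and the norm of a matrix $A$ is at most twice the maximum of $u^TAv$ over such nets.

\subsection{Proofs of Lemmas \ref{lem:scale}--\ref{lem:int}}

\begin{proof}[Proof of Lemma \ref{lem:scale}]
Let $\sX^b$ and $\sE^b$ be the matrices with columns $\ol X_j^b$ and $\ol\eps_j^b$, $0\le j\le Jt-3$. Write $\ol X_j^b=m_j^b+\ol\mu_j^b$, where
\[
m_j^b=\int h_j^b\,\Theta\,dW,\qquad\ol\mu_j^b=\int h_j^b\,\mu\,du,\qquad|\ol\mu_j^b|\lesssim\sqrt p/J .
\]

(i) Fix residues $b,b'$, possibly equal, and unit vectors $v,v'$. Given $\cF_{j/J}$, the variables $v^Tm_j^b$ and $v'^Tm_j^{b'}$ are sub-Gaussian with variance proxy $3/J$, by (A.ii). Put
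\[
\xi_j=(v^Tm_j^b)(v'^Tm_j^{b'})-\int h_j^bh_j^{b'}\,v^Tc_uv'\,du .
\]
This variable is $\cF_{(j+3)/J}$-measurable. Given $\cF_{j/J}$, it is centered and sub-exponential with norm $\lesssim1/J$. Bernstein's inequality for martingales, applied to each residue class of $j$ modulo $3$, gives
\[
P\Big(\Big|\sum_j\xi_j\Big|>x\Big)\le6\exp\big(-c_3J\min\{x,x^2\}\big)
\]
for a constant $c_3>0$. Since $J\ge p$, the net argument and \eqref{unity} yield
\[
\Big\|\sum_jm_j^b(m_j^{b'})^T-C_t\Big\|=O_*(\sqrt{p/J}+J/n).
\]
With $b=b'$, this shows that the matrix with columns $m_j^b$ has norm $O_*(1)$. The matrix with columns $\ol\mu_j^b$ has Frobenius norm $\lesssim\sqrt{p/J}$. This proves (i), and also that $\|\sX^b\|=O_*(1)$.

(ii) With $b=2a$ and $b'=2a+1$,
\begin{equation}\label{three}
\wh R^a-R^a=\sX^b(\sE^{b'})^T+\sE^b(\sX^{b'})^T+\sE^b(\sE^{b'})^T .
\end{equation}
For $a\ge1$, the matrices $\sE^b$ and $\sE^{b'}$ are centered, independent of each other, and independent of $\cG$. By \eqref{subg},
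\begin{align*}
E\big(|\tr(A\sX^b(\sE^{b'})^T)|^2\mid\cG\big)&\lesssim\frac Jn\|\sX^b\|^2\|A\|_F^2,\\
E|\tr(A\sE^b(\sE^{b'})^T)|^2&\lesssim\frac JnE\|A\sE^b\|_F^2\lesssim\frac{J^3}{n^2}\|A\|_F^2 .
\end{align*}
The second term of \eqref{three} is bounded like the first. As $J\ge\sqrt n$, we have $J/n\le J^3/n^2$, and (ii) follows.

(iii) Here $a=0$ and $J=\sqrt n\ge p$, so $pJ/n=\delta^2$. By \eqref{subg} and the net argument, $\|\sE^b\|=O_*(\sqrt{(p+J)J/n})=O_*(1)$. Let $\mathsf A$ be a matrix of the same shape as $\sE^b$ and independent of it. Given $\mathsf A$, the same argument shows that $\|\mathsf A(\sE^b)^T\|$ is $O_*(\delta\|\mathsf A\|)$. Each term of \eqref{three} therefore has norm $O_*(\delta)$. Together with (i), this proves (iii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:prod}]
Expand the difference as a sum over the nonempty sets $S\subset\{1,\ldots,m\}$ of positions that carry a factor $Z_a$. Each term is conditionally centered. Let $a$ be the largest element of $S$, and write the term as $BZ_aB'$. Then $B'$ is $\cG$-measurable, and $B$ is conditionally independent of $Z_a$. Hence
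\[
E\big(|\tr(ABZ_aB')|^2\mid\cG\big)\le\frac{\beta_a^2}pE\big(\|B'AB\|_F^2\mid\cG\big).
\]
Remove the factors of $B$ from right to left, using \eqref{frob} for each $Z$ and the spectral norm for each $D$ or $U$. Bound $B'$ by its spectral norm. The term then has noise level $\prod_{a\in S}\beta_a\prod_{a\notin S}\|D_a\|$. Summing over $S$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:int}]
All windows in this proof have $J=N=\sqrt n$. With $m_j^b$ and $\ol\mu_j^b$ as above, put $x_j^b=m_j^b+\ol\eps_j^b$ and
\[
Q_j=\int h_j^0h_j^1\,c_u\,du,\qquad\Delta_j=x_j^0(x_j^1)^T-Q_j,\qquad\Xi_j=\ol\mu_j^0(\ol Y_j^1)^T+x_j^0(\ol\mu_j^1)^T .
\]
These matrices are $\cG$-measurable, and their sum is $\ol Y_j^0(\ol Y_j^1)^T$. We have $\|Q_j\|\le3/N$. Each coordinate of $x_j^b$ is $O_*(N^{-1/2})$, so $|x_j^b|=O_*(\sqrt{p/N})$ and
\begin{equation}\label{Xi}
\|\Xi_j\|_F\le\|\Xi_j\|_*=O_*(pN^{-3/2}).
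\end{equation}
By \eqref{chain}, $\wh\theta_f-\theta_f=T_1+T_2+T_3+T_4$, where
\begin{align*}
T_1&=\frac1p\sum_j\tr\big(f'(C_{t_j})Q_j\big)-\frac1p\int_0^1\tr\big(f'(C_u)c_u\big)du,&
T_3&=\frac1p\sum_j\tr(\wh M_{t_j}\Xi_j),\\
T_2&=\frac1p\sum_j\tr\big((\wh M_{t_j}-f'(C_{t_j}))Q_j\big),&
T_4&=\frac1p\sum_j\tr(\wh M_{t_j}\Delta_j).
\end{align*}

On the support of $h_j^0$ we have $\|f'(C_u)-f'(C_{t_j})\|_F\le\|f''\|_\infty\|C_u-C_{t_j}\|_F\lesssim\sqrt p/N$. With \eqref{unity}, this gives $|T_1|\lesssim1/N$.

In $T_2$ and $T_3$, write $\wh M=M+Z$ and apply Minkowski's inequality to the sum over $j$. For the terms in $Z$, condition on $\cG$ and use the noise level. Since $\|Q_j\|_F\lesssim\sqrt p/N$ and \eqref{Xi} holds,
\[
(ET_2^2)^{1/2}\lesssim B+V/p,\qquad(ET_3^2)^{1/2}\lesssim N^{-1/2}+V/\sqrt{pN}.
\]

For $T_4$, let $\cH_j$ be generated by $\cF_{t_j}$ and the $\eps_i$ with $i/n\le t_j$. Then $\wh M_{t_j}$ is $\cH_j$-measurable and $\Delta_j$ is $\cH_{j+3}$-measurable. We claim that
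\begin{equation}\label{Delta}
E(\Delta_j\mid\cH_j)=0,\qquad E\big(|\tr(A\Delta_j)|^2\mid\cH_j\big)\lesssim\|A\|_F^2/N^2 .
\end{equation}
By (A.iii), $W$ remains a Brownian motion when the noise is added to $\cF_0$. Let $m^b(u)=\int_0^uh_j^b\Theta\,dW$. It\^o's formula gives
\[
(m_j^1)^TAm_j^0-\tr(AQ_j)=\int\big(h_j^0(u)\,m^1(u)^TA+h_j^1(u)\,m^0(u)^TA^T\big)\Theta_u\,dW_u .
\]
The integral extends over an interval of length $3/N$. Moreover $E(|Am^b(u)|^2\mid\cH_j)\le3\|A\|_F^2/N$, and likewise for $A^T$. So this part satisfies the bounds in \eqref{Delta}. Each of the three remaining parts of $\tr(A\Delta_j)$ contains a factor $\ol\eps_j^b$ that is independent of $\cH_j$ and of the other factor. They satisfy the same bounds by \eqref{subg}, because $N/n=1/N$. This proves \eqref{Delta}.

The summands of $T_4$ are therefore orthogonal within each residue class of $j$ modulo $3$. By \eqref{frob}, $E\|\wh M_t\|_F^2\lesssim p(1+V^2)$. Hence $ET_4^2\lesssim(1+V^2)/(pN)$. Since $1/\sqrt{pN}\le\sqrt y/p$ and $N^{-1/2}=n^{-1/4}$, the lemma follows.
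\end{proof}

\subsection{Proofs of Lemmas \ref{lem:seq}--\ref{lem:sdpi}}

\begin{proof}[Proof of Lemma \ref{lem:seq}]
Fix $a$ and omit it from the superscripts. Let $u_1<\cdots<u_m$ be the observation times in $I_a$. In $L^2(I_a)$, let $\psi_i=\gamma\mathbf 1_{((a-1)/k,u_i]}$ and $\varphi_1=\gamma/\sqrt{\alpha/k}$. The singular value decomposition of the components of the $\psi_i$ orthogonal to $\varphi_1$ gives
\[
\psi_i=b_i\varphi_1+\sum_{j=2}^{m+1}\sqrt{\lambda_j}\,o_j(i)\,\varphi_j ,
\]
where $\lambda_2\ge\lambda_3\ge\cdots\ge0$, the $o_j$ form an orthonormal basis of $\bR^m$, and the $\varphi_j$ are orthonormal. Extend $(\varphi_j)$ to an infinite orthonormal sequence. Put $\xi_j=\int_{I_a}\varphi_j\,dW$ and $e_j=\sum_io_j(i)\eps_{nu_i}$. Then
\[
Y_{nu_i}=X_{(a-1)/k}+b_iz_1+\sum_{j=2}^{m+1}o_j(i)\big(\sqrt{\lambda_j}\,z_j+e_j\big),\qquad X_{a/k}-X_{(a-1)/k}=\sqrt{\alpha/k}\;z_1 .
\]
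This is the asserted representation, with $w_1=1$ and $w_j=\lambda_j/(1+\lambda_j)$.

The differences $\psi_i-\psi_{i-1}$, with $\psi_0=0$, are orthogonal and have squared norms at most $1/n$. So the Gram matrix of the $\psi_i$, and hence that of their components orthogonal to $\varphi_1$, is at most $n^{-1}(\min\{i,i'\})_{i,i'\le m}$ in the positive semidefinite order. The $j$th largest eigenvalue of $(\min\{i,i'\})$ is
\[
\frac14\sin^{-2}\Big(\frac{(2j-1)\pi}{2(2m+1)}\Big)\le\frac{(2m+1)^2}{4(2j-1)^2}.
\]
Since $m\le n$, we get $w_j\le\min\{1,9n/j^2\}$. Both bounds on the weights follow.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:target}]
Let $f$ be a polynomial of degree $k$ with leading coefficient $f_k$. For $1\le m\le k$, the trace of $(\sum_a\rho_aA_a)^m$ is a sum over closed walks of length $m$ on the cycle with $k$ vertices and $k$ edges. (For $k=2$ the two edges are parallel.) A step along edge $a$ contributes $\rho_aG_a$ or $\rho_aG_a^T$, according to its direction. For a walk of winding number zero, the orthogonal matrices cancel. A nonzero winding number requires $m=k$ and steps that all have the same direction. There are $2k$ such walks, and each contributes $\rho_1\cdots\rho_k\,d\tau$. So the lemma holds without remainder, with $\kappa_0=2kf_k(\alpha/k)^k\rho^{k-1}d/p$.

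Now let $k=2$ and let $f$ be smooth. Write $\ICV=B+H$, with $B=\alpha(I+\rho A_2/2)$ and $H=\alpha\rho_1A_1/2$. The spectrum of $B$ does not depend on $G_2$. On the first $2d$ coordinates $A_2^2=I$, so there $f'(B)=uI+vA_2$ for scalars $u$ and
\[
v=\tfrac12\big(f'(\alpha+\alpha\rho/2)-f'(\alpha-\alpha\rho/2)\big)\ne0 .
\]
Since $\tr A_1=0$ and $\tr(A_2A_1)=2d\tau$, we have $\tr(f'(B)H)=\alpha v\rho_1d\tau$. Moreover
\[
|\tr f(B+H)-\tr f(B)-\tr(f'(B)H)|\le\tfrac12\|f''\|_\infty\|H\|_F^2\lesssim p\rho_1^2 .
\]
The lemma follows with $\kappa_0=\alpha vd/p$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sdpi}]
The bound with constant $1$ is the data processing inequality. For any coupling $(g,g')$ of $\nu$ and $\sH$, joint convexity of relative entropy gives
\[
\KL(\nu\sK\|\sH\sK)\le E\,\KL(\sK_g\|\sK_{g'})\le\kappa E\|g-g'\|_F^2 .
\]
Now apply Lemma \ref{lem:T2}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:nolev}}

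By linearity it suffices to treat $f(x)=x^k$, and we may assume $n\ge16$. Take $s=4$ and $J=N=\sqrt n$, and condition on $\cF_0$ throughout. In the notation of the proof of Lemma \ref{lem:int},
\[
H_j:=\ol Y_j^0(\ol Y_j^1)^T=Q_j+\Delta_j ,
\]
where $Q_j$ is now deterministic. The matrix $\Delta_j$ is independent of the family $(\Delta_{j'}:|j'-j|\ge3)$. By \eqref{Delta}, it has noise level $\lesssim\sqrt p/N$ when $\cG$ is replaced with $\cF_0$. Lemma \ref{lem:prod} holds for that $\sigma$-field as well. Define
\[
T=\frac1p\sum\tr(H_{j_1}\cdots H_{j_k}),
\]
where the sum is over tuples whose entries are at mutual distance at least $3$. There are $O(N^{k-1})$ omitted tuples, and $\|Q_j\|\le3/N$. With \eqref{unity}, this gives $ET=\theta_f+O(1/N)$.

Expand $T-ET$ according to the nonempty set $S$ of positions that carry a factor $\Delta$. Let $\nu=|S|$. Fix the indices in $S$ and sum over the others. By Lemma \ref{lem:prod} and Minkowski's inequality, the resulting variable is centered and has $L^2$ norm $\lesssim p^{-1}(\sqrt p/N)^\nu$. Two such variables are uncorrelated unless every index of each is within distance $2$ of an index of the other. There are $O(N^\nu)$ variables, and each is correlated with $O(1)$ others. Hence
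\[
\operatorname{Var}(T)\lesssim\frac1{p^2}\sum_{\nu=1}^k\Big(\frac pN\Big)^\nu\lesssim\frac{y^{k-1}}{pN},
\]
which proves the proposition. \qed

\section{Two known results}\label{app:B}

\begin{lem}[Talagrand's inequality on the rotation group]\label{lem:T2}
Let $m\ge3$, and let $\sH$ be Haar probability measure on $\SO(m)$. For every probability measure $\nu$ on $\SO(m)$ there is a coupling $(g,g')$ of $\nu$ and $\sH$ such that
\[
E\|g-g'\|_F^2\le\frac8{m-2}\KL(\nu\|\sH).
\]
\end{lem}

The Ricci curvature of $\SO(m)$, for the metric induced by the Frobenius inner product, is $(m-2)/4$; see \cite[Appendix F]{AGZ10}. The Bakry--\'Emery criterion \cite{BE85} and Theorem 1 of Otto and Villani \cite{OV00} give the inequality for the geodesic distance, which dominates the Frobenius distance.

\begin{lem}[{\cite[Corollary 5.22]{Vil09}}]\label{lem:meas}
Let $\omega\mapsto(\nu_\omega,\nu'_\omega)$ be a measurable family of pairs of probability measures on a compact metric space, and fix a continuous cost function. Then optimal couplings of $\nu_\omega$ and $\nu_\omega'$ can be chosen to depend measurably on $\omega$.
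\end{lem}

\end{document}
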